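# THE PRICE OF WEIGHTS IN NON-PREEMPTIVE THROUGHPUT MAXIMIZATION ON MANY MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of scheduling a maximum-weight set of jobs with release times and deadlines, without preemption, on $m$ identical machines. Im, Li and Moseley gave an algorithm that loses an $O(\sqrt{(\log m)/m})$ fraction of the optimum, a bound that is the same with and without weights. We determine, up to a constant factor, how far this loss can be reduced for every sufficiently large $m$ and every bound $W$ on the ratio between weights. The answer is
$$\Theta\Big(\tfrac1m\sqrt{k\ln(em/k)}\Big),\qquad\text{where } k=\min\{m,\ln(mW)\}.$$
Our main result is the lower bound: doing better is NP-hard for every fixed sufficiently large $m$ and every fixed $W$. A randomized algorithm matches it. Thus weights polynomial in $m$ do not change the order of the loss, and the worst case $\Theta(1/\sqrt m)$ is reached exactly when the weights become exponential in $m$.

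## 1. Introduction.

In *throughput maximization*, also called Job Interval Scheduling (JIS), we are given $m$ identical machines and $n$ jobs. Job $j$ has a size $p_j$, a window $(r_j,d_j]\subseteq(0,T]$ and a weight $w_j\in[1,W]$. A job is scheduled by giving it an interval of length $p_j$ inside its window on one machine. The goal is to maximize the scheduled weight.

All times are integers, and *slot* $t$ is $(t-1,t]$. The *load* of a slot is the number of chosen intervals containing it. A set of intervals fits on $m$ machines exactly when every load is at most $m$.

Bar-Noy et al. [4] obtained the ratio $1-(1+1/m)^{-m}$. Im, Li and Moseley [13] showed that the loss can in fact tend to zero as $m$ grows. Their ratio is $1-O(\sqrt{(\log m)/m})$ for weighted jobs when $T=\mathrm{poly}(n)$, and the same up to an additive $\epsilon$ for unweighted jobs and any $T$.

Recent work improved the unweighted ratio for all $m$ to $3/4-\epsilon$ [1], $13/17-\epsilon$ [17] and $11/12-\epsilon$ [8]. These papers rely on [13] when $m$ is large. We know of no published result excluding an approximation scheme, and [1, 17] record this as open for unweighted jobs.

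The analysis in [13] makes no use of the weights. We ask what the best loss is as a function of both $m$ and $W$.

| weight ratio $W$ | loss in [13] | optimal loss (this paper) |
|---|---|---|
| $1\le W\le \mathrm{poly}(m)$ | $O(\sqrt{(\log m)/m})$ | $\Theta((\log m)/m)$ |
| $m\le W\le 2^{m^{0.99}}$ | $O(\sqrt{(\log m)/m})$ | $\Theta(\sqrt{\log W\log m}\,/m)$ |
| $W=2^{m/g}$, $2\le g\le m^{0.01}$ | $O(\sqrt{(\log m)/m})$ | $\Theta(\sqrt{(\log g)/(gm)})$ |
| $W\ge 2^{m/2}$ | $O(\sqrt{(\log m)/m})$ | $\Theta(1/\sqrt m)$ |

Table 1.1. *The fraction of the optimum that is lost, for large $m$. Optimality assumes* NP $\not\subseteq$ BPP.

### 1.1. Our Results.

Throughout the paper,
$$k=\min\{m,\ln(mW)\},\qquad \theta=\frac{\sqrt{k\ln(em/k)}}{m}.$$

**Theorem 1.1.** *There are absolute constants $c>0$ and $m_0$ such that the following holds for all fixed integers $m\ge m_0$ and $W\ge1$. Given a JIS instance on $m$ machines with weights in $\{1,\dots,W\}$ and $T=\mathrm{poly}(n)$, it is NP-hard to distinguish between two cases:*

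- *all jobs can be scheduled;*
- *every schedule misses at least a $c\theta$ fraction of the total weight.*

Since $m$ and $W$ are fixed, the theorem also covers running times $n^{f(m,W)}$, such as those of the configuration LPs in [1, 8, 13, 17]. The constant $m_0$ is large, and we make no claim about a single machine. Our second result shows that the bound is tight.

**Theorem 1.2.** *There is a randomized algorithm for JIS with weights in $[1,W]$ whose schedule has expected weight at least $1-O(\theta)$ times the optimum. Its expected running time is polynomial in the input size, for arbitrary $m$, $W$ and $T$.*

### 1.2. Our Techniques.

Take a tree of nested windows of depth $h=\Theta(k)$, and give each window a job of half its length. Under every placement of these jobs, an $e^{-O(Z^2/h)}$ fraction of the times have load about $Z$ above the average. Weight ratio $W$ allows such a tree, and it allows these rare times to be expensive, for $Z=\Theta(m\theta)$.

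So far this is only an integrality gap. Our main idea is to turn it into a *switch*. Placing all jobs leftmost overloads one set of times, and placing them rightmost overloads a disjoint set. If either set receives $Z$ units of extra capacity, the tree fits. If each receives only $0.7Z$ units, it does not. This gives a Boolean variable that stays Boolean even with $\Omega(Z)$ extra machines.

The switches must be wired together by jobs with long windows. The difficulty is that when two windows cross, the shorter job can use a place meant for the longer one. The algorithms of [8, 17] exploit exactly this exchange. We show that the exchange can be made costly if the wires split into a constant number of non-crossing families. We then prove a form of the PCP theorem whose formulas have such a layout.

The algorithm rounds the time-indexed LP in $O(k)$ phases, each changing every load by $O(1)$. It then removes overloads by discarding jobs, at rates that depend on the local deviation.

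### 1.3. Related Work.

For the discrete version of JIS, in which each job has a list of allowed intervals, Spieksma [16] proved APX-hardness. Chuzhoy and Naor [10] proved hardness for the corresponding machine minimization problem. Trees of nested windows give integrality gaps for related problems in [9, 15].

Section 2 combines standard proof composition [5, 11] and decoding of polynomials along lines with the monotone expanders of Bourgain and Yehudayoff [7]. It is well known that reversing one side of a monotone matching makes it non-crossing; see [12]. Our rounding uses Bansal's framework [3], with grouping constraints in the spirit of [6, 14].

### 1.4. Organization.

Section 2 provides the hard formulas. Section 3 proves the lower bound in a simplified model where distant time intervals share capacity. Section 4 removes this simplification. Section 5 proves Theorem 1.2 for $T=\mathrm{poly}(n)$, and Section 6 handles large $T$. Two probabilistic lemmas are proved in the appendices.

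## 2. Hardness of Formulas with a Monotone Layout.

A set of pairs from linearly ordered sets is a *monotone matching* if it can be listed as $(u_1,v_1),(u_2,v_2),\dots$ with $u_1<u_2<\cdots$ and $v_1<v_2<\cdots$. A list of constraints is *$\delta$-unsatisfiable* if every assignment violates at least a $\delta$ fraction of them.

**Theorem 2.1.** *There are constants $a$ and $\delta>0$ such that it is NP-hard to distinguish satisfiable from $\delta$-unsatisfiable 3CNF formulas, even when we are given orders of the variables and of the clauses, and a partition of the (variable, clause) occurrences into $a$ monotone matchings.*

We use asymptotically good binary linear codes and the following two results.

* **Assignment testers** [5, 11]. There is a constant $\eta>0$ and a polynomial-time map from a circuit to a 3CNF formula on its inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an input has relative distance at least $\xi$ from all accepted inputs, every extension violates at least an $\eta\xi$ fraction of the clauses.
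* **Monotone expanders** [7]. For every $n$ one can construct, in polynomial time, $O(1)$ strictly increasing partial maps $\psi:[n]\to[n]$ such that the images of any $S\subseteq[n]$ with $|S|\le n/2$ contain $\Omega(|S|)$ points outside $S$.

Suppose that a labeling of $[n]$ gives different labels to $u$ of the pairs $(i,\psi(i))$. Applying expansion to every label class except the largest shows that $O(u)$ changes make the labeling constant.

### 2.1. Shift Codes.

**Definition 2.2.** *A shift code for $b$-bit messages consists of:*

- *ordered sets $X,Y$ with $|Y|\le2|X|$;*
- *strictly increasing maps $g_{i,t}:X\to Y$ for $i\in[b]$ and $t\in[\tau]$;*
- *a set of legal words in $\Sigma^\tau$, any two differing in at least $\tau/2$ places, each of which decodes to a bit.*

*Every message must have an encoding $f:Y\to\Sigma$ such that, for all $i$ and $x\in X$, the word $(f(g_{i,t}(x)))_{t\in[\tau]}$ is legal and decodes to bit $i$ of the message.*

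We need two such codes. All product sets are ordered lexicographically.

*The cube code.* Let $X=\{0,1\}^{b-1}$, $Y=\{0,1\}^b$ and $\tau=2$. The map $g_{i,t}$ inserts the bit $t-1$ in position $i$. The encoding $f(y)$ is the inner product of $y$ with the message, modulo 2. Every word is legal and decodes to the sum of its two bits modulo 2.

*The polynomial code.* Assume $b\ge4$. Put $\kappa=\lceil\log_2 b\rceil$, $\omega=\lceil\log b/\log\kappa\rceil$, $d=\omega(\kappa-1)$ and $\tau=2d$. Let $\Sigma$ be a prime field with $\tau<|\Sigma|\le2\tau$. Choose distinct points $z_1,\dots,z_b\in\{1\}\times\{0,\dots,\kappa-1\}^\omega$. By interpolation and homogenization, some form $\varphi$ of degree $d$ has $\varphi(z_i)$ equal to bit $i$ for all $i$.

Let $H=2(\omega+1)\tau\kappa$, and define the integer boxes and maps
$$X=[0,H)^{\omega+1},\qquad Y=[0,H+\tau\kappa)^{\omega+1},\qquad g_{i,t}(x)=x+tz_i.$$
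Then $|Y|\le2|X|$ and $|X|=b^{O(1)}$. Let $f=\varphi$, evaluated modulo $|\Sigma|$.

As a polynomial in $t$, $\varphi(x+tz_i)$ has degree at most $d$, and its coefficient of $t^d$ is $\varphi(z_i)$. So we take as legal words the evaluations of polynomials of degree at most $d$ whose coefficient of $t^d$ is 0 or 1. Such a word decodes to that coefficient. Testing legality and decoding take circuits of size $(\log b)^{O(1)}$.

### 2.2. Composition.

A *system* has an ordered set $V$ of variables, whose values are bit strings of a common length, and a list $E$ of constraints on ordered pairs of variables. Every variable occurs in some constraint. The system is *$D$-monotone* if $E$ is partitioned into $D$ monotone matchings. It has *complexity* $\sigma$ if the strings have length at most $\sigma$ and the constraints are circuits of size at most $\sigma$.

**Lemma 2.3.** *For all $D$ and $\delta>0$ there are $D'$ and $\delta'>0$ with the following property. A $D$-monotone system $\Phi$ of complexity $\sigma$ can be transformed into a $D'$-monotone system $\Phi'$ that is satisfiable if $\Phi$ is, and $\delta'$-unsatisfiable if $\Phi$ is $\delta$-unsatisfiable. We can obtain complexity $(\log\sigma)^{O(1)}$ in time $\mathrm{poly}(|E|,\sigma)$, or complexity $O(1)$ in time $\mathrm{poly}(|E|)\,2^{\mathrm{poly}(\sigma)}$.*

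*Proof.* Encode the values of the variables with a good code. For each $e=(u,v)\in E$, apply the assignment tester to the circuit that accepts encodings of pairs satisfying $e$. This gives a formula $\Psi_e$. Repeat clauses cyclically so that all $\Psi_e$ have the same number $q$ of clauses; this loses at most a factor 2 in soundness.

Each bit read by $\Psi_e$ has an *owner*: $u$, $v$, or, for auxiliary bits, $e$ itself. Every owner holds at most $b=\mathrm{poly}(\sigma)$ bits. Take either shift code for $b$-bit messages, and order $E$ matching by matching.

The variables of $\Phi'$ are
$$L(e,c,t,x)\quad\text{and}\quad F(o,c,t,y)$$
for $e\in E$, $o\in V\cup E$, $c\in[q]$, $t\in[\tau]$, $x\in X$ and $y\in Y$. They are ordered lexicographically, with $L$ before $F$. An $L$-variable holds three words and an $F$-variable holds one symbol, padded to a common length. There are two kinds of constraints.

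* *Equalities.* We require equality along a monotone expander in the coordinate $t$ of $L$, and along a monotone expander in the combined coordinate $(c,t)$ of $F$.
* *Checks.* Suppose literal $\ell\in[3]$ of clause $c$ of $\Psi_e$ reads bit $i$ of owner $o$. For all $t$ and $x$ there is one check. It requires that $L(e,c,t,x)$ consist of three legal words whose decoded bits satisfy the clause, and that symbol $t$ of word $\ell$ equal $F(o,c,t,g_{i,t}(x))$.

Each expander map gives one monotone matching of equalities. Split the checks according to $\ell$, the matching containing $e$, and whether $o$ is $u$, $v$ or $e$. In each class, the map $(e,c,t,x)\mapsto(o,c,t,g_{i,t}(x))$ is strictly increasing. Thus $D'=O(D)$, and there are $O(|E|q\tau|X|)$ constraints. The two codes give the stated complexities and running times.

If $\Phi$ is satisfiable, let $F(o,c,t,\cdot)$ be the encoding of the bits of $o$, and let $L$ hold the corresponding words. This satisfies $\Phi'$.

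Now let $\Phi$ be $\delta$-unsatisfiable. If an assignment violates $u$ equalities, then $O(u)$ changes make $L$ independent of $t$ and $F$ independent of $(c,t)$. Each change affects at most $2D'$ constraints. So it suffices to show that an assignment of this special form violates a constant fraction of the checks.

Fix $x$. Define bit $i$ of owner $o$ by decoding a legal word nearest to $(F(o,g_{i,t}(x)))_t$. Give each variable in $V$ the value whose codeword is nearest to its bits. These values violate at least $\delta|E|$ constraints. For each violated $e$, the input of $\Psi_e$ has constant relative distance from all accepted inputs. So our bits falsify $\Omega(q)$ clauses of $\Psi_e$.

Consider a falsified clause $c$. Either $L(e,c,x)$ is not a satisfying triple of legal words, or one of its words differs from the nearest legal word chosen above. In the latter case that word disagrees with $F$ in at least $\tau/4$ places. In both cases at least $\tau/4$ checks indexed by $(e,c,x)$ fail. Summing over $e$, $c$ and $x$ completes the proof. ∎

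*Proof of Theorem 2.1.* A circuit of size $n$ is a system with one constraint and a dummy second variable. It is either satisfiable or 1-unsatisfiable. Two applications of Lemma 2.3 with the polynomial code reduce the complexity to $(\log\log n)^{O(1)}$. One application with the cube code then gives complexity $O(1)$, still in polynomial time.

Replace each constraint by a 3CNF formula of constant size with private auxiliary variables. Order the clauses by (constraint, index) and the variables by (owner, index). Split the occurrences by the matching of the constraint, the index of the clause, the position of the literal and the type of owner. This gives $O(1)$ monotone matchings. ∎

## 3. Proof of Theorem 1.1 when Cells Share Capacity.

In this section time is a row of equal *cells*, partitioned into *clusters*. Each cluster $C$ has a capacity $\mathrm{cap}(C)$. All jobs must be placed, at arbitrary real positions in their windows. Then $\mathrm{load}(C)$ is the sum, over the cells of $C$, of the number of jobs that cover the cell entirely. We call the jobs of this section *wide*.

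Fix a formula from Theorem 2.1 in which every variable occurs. Let $B=200$. Let $h$ be an even integer and $Z$ an integer such that
$$Z\le h/4,\qquad s:=Z^2/h\ge10^6. \tag{3.1}$$

### 3.1. Construction.

A *region* consists of $N=B^h$ consecutive cells, and a *district* of $4a+5$ consecutive regions. There is one district for each variable, in increasing order, followed by one for each clause, in decreasing order. Let $n'$ be the number of districts and $\Gamma=(4a+5)Nn'$ the number of cells. Note that $n'$ is at most four times the number of clauses.

**Trees.** The first region of a variable district is its *tree region*. Divide it recursively into $B$ equal parts, down to single cells. For each interval at depths $0,\dots,h-1$, create a *tree job* with that interval as its window and half its length as its size.

Let $Y_0(i)$ be the number of tree jobs covering cell $i$ when all of them are placed leftmost. When all are placed rightmost, this number is $h-Y_0(i)$. For uniform $i$, the law of $Y_0(i)$ is $\mathrm{Bin}(h,1/2)$. Put $H_0=\{i:Y_0(i)\ge h/2\}$ and $H_1=[N]\setminus H_0$.

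**Wings.** The rest of a variable district consists of *wings* 0 and 1, each of $2a+2$ regions. Region $a+1$ of a wing is its *mirror*, and regions $a+2,\dots,2a+1$ are its *literal regions*. Every occurrence that is false when the variable equals $b$ receives its own literal region in wing $b$.

Each wing is the window of $Z$ jobs, called *shutters*, whose size is $a+1$ regions. A shutter always covers the mirror or all the literal regions. Placed leftmost it avoids the literal regions, and placed rightmost it avoids the mirror.

**Clusters.** There are three kinds.

* For $i\in H_b$, cell $i$ of a tree region and cell $N+1-i$ of the mirror of wing $b$ in the same district form a *pair cluster*. Its capacity is $\max\{h/2+Z,\ Y_0(i),\ h-Y_0(i)\}$.
* For each clause and $i\in[N]$, a *clause cluster* consists of cell $i$ of each of the clause's three literal regions, and cell $N+1-i$ of the clause's district. Its capacity is $2Z$.
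* Every other cell is a cluster by itself, with capacity $Z$.

The rightmost cell of a cluster is its *center*. A *link* joins the center to each other cell of the cluster. A *page* is a set of links with distinct endpoints whose spans are pairwise nested or disjoint.

**Lemma 3.1.** *The construction has the following properties.*

(a) *The links can be partitioned into $D=a+2$ pages.*

(b) *All capacities are at most $h$, and each cell lies in at most $h$ windows.*

(c) *Every placement satisfies $\sum_C(\mathrm{cap}(C)-\mathrm{load}(C))\le2Z\Gamma$.*

*Proof.* For each $b$, the links to the mirrors of wings $b$ form a page. Each monotone matching of occurrences gives a page, because the clauses and their cells are listed in reverse. Part (b) is immediate.

For (c), the average capacity of a pair cluster is at most $h/2+Z+\sqrt h/2$. A tree job of length $\ell$ cells covers at least $\ell-1$ whole cells, and a tree has fewer than $N$ jobs. So the average load of a pair cluster is at least $h/2-1$. The difference is at most $2Z$ by (3.1). All other capacities are at most $2Z$. ∎

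### 3.2. Analysis.

**Lemma 3.2.** *If the formula is satisfiable, some placement aligned with the cells respects every capacity.*

*Proof.* Suppose a variable has value $b$. Place its tree jobs leftmost if $b=0$ and rightmost if $b=1$. Place the shutters of wing $b$ rightmost and the other shutters leftmost.

A pair cluster with $i\in H_b$ then has load $Y_0(i)$ or $h-Y_0(i)$. One with $i\notin H_b$ has load at most $h/2+Z$. A clause cluster receives load $Z$ from each false literal, hence at most $2Z$ in total. ∎

The next lemma bounds the upper tail from below for every placement of a tree. Its proof is in Appendix A.

**Lemma 3.3.** *For every placement of the jobs of a tree, at least $\frac12e^{-1.9s}N$ cells are covered by at least $h/2+0.75Z$ of them.*

We can now show that an unsatisfiable formula causes overload even when extra capacity is available.

**Lemma 3.4.** *There is $\varepsilon\in(0,1/2]$, depending only on $a$ and $\delta$, such that the following holds for $\delta$-unsatisfiable formulas. Give each district $x$ a number $z_x\ge0$, with $\sum_xz_x\le\varepsilon Zn'$. Let $z(C)$ be the sum, over the cells of $C$, of the numbers of their districts. Then every placement satisfies*
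$$\sum_C\big(\mathrm{load}(C)-\mathrm{cap}(C)-z(C)\big)^+\ \ge\ \varepsilon e^{-2s}Z\Gamma. \tag{3.2}$$

*Proof.* Call a district *bad* if $z_x>Z/100$. At most $100\varepsilon n'$ districts are bad. Call a variable *decided* if, for some $b$, at least $0.7Z$ shutters of wing $b$ cover the literal regions. Give it such a value $b$, and give the other variables arbitrary values.

Consider an undecided variable whose district is not bad. Both of its mirrors are covered by more than $0.3Z$ shutters. By Hoeffding's inequality, all but $2e^{-2s}N$ of its pair clusters have capacity exactly $h/2+Z$. By Lemma 3.3, at least
$$\big(\tfrac12e^{-1.9s}-2e^{-2s}\big)N\ge e^{-2s}N$$
of these have load at least $h/2+1.05Z$. Each contributes at least $0.03Z$ to (3.2).

Next consider a false clause whose variables are decided, such that neither its district nor theirs is bad. Its $N$ clusters have load at least $2.1Z$, and each contributes at least $0.06Z$.

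Let $u$ and $f$ count the variables and clauses just considered. Every variable occurs at most $a$ times, so
$$\delta n'/4\le f+a(u+100\varepsilon n').$$
For small $\varepsilon$ this gives $u+f\ge\delta n'/(8a)$. The left side of (3.2) is at least $0.03Ze^{-2s}N(u+f)$, and the lemma follows. ∎

## 4. Proof of Theorem 1.1 for JIS.

We now implement shared capacities with ordinary jobs.

### 4.1. Parameters.

Let $c_0>0$ be a small constant, and let $h$ be the largest even integer not exceeding $c_0k$. Put
$$Z=\left\lfloor\min\left\{\frac h4,\ \sqrt{\frac{h\ln(m/h)}{4D+4}}\right\}\right\rfloor,\qquad R=\lceil10e^{2s}/\varepsilon\rceil,\qquad \gamma=R^D,$$
$$G=3D\gamma,\qquad M=4hG,\qquad A=(4a+5)NG,\qquad U=\lceil MA/m\rceil.$$
If $c_0$ is small enough and $m_0$ is then large enough, (3.1) holds and
$$Z=\Omega(m\theta),\qquad MR\le m,\qquad U\le W. \tag{4.1}$$
The first claim uses $k\ge\ln m$. For the second, $s\le\ln(m/h)/(4D+4)$ gives $MR=O(h\sqrt{m/h})=O(\sqrt{c_0}\,m)$. For the third, $s\le h$ gives $MA=e^{O(h)}\le e^k\le mW$. The constants hidden in the last two estimates do not depend on $c_0$.

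### 4.2. Construction.

**Slots.** Let $Q=(D+1)\Gamma$. Each cell consists of $D$ *boxes* of $12Q\gamma$ slots, one box per page. Box $q$ of a cell contains, from left to right:

1. a *guard* of $\gamma$ slots;
2. a *port* of $(10Q+q\Gamma+\ell)\gamma$ slots;
3. a guard of $2\gamma-R^{q-1}$ slots;
4. a *spacer*, made of the remaining slots, of which there are fewer than $2Q\gamma$.

Here $\ell<\Gamma$ is the distance in cells between the ends of the page-$q$ link at this cell, or 0 if there is no such link. The central $R^{q-1}$ slots of the port form its *core*. Guard and core slots are *marked*. Thus a cell has $G$ marked slots and a district has $A$.

The *quota* of a cell is $\mathrm{cap}(C)$ if it is the center of $C$, and $h$ otherwise.

**Jobs.** We keep the wide jobs and add four more kinds.

* *Wires.* Each link on page $q$ has $hG/R^{q-1}$ wires. Their size is the common length of the link's two ports. Their window runs from the start of the left port to the end of the right port.
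* *Connectors.* For consecutive marked slots $t<t'$ of a cell, there are $2hG$ jobs with size $t'-t$ and window $(t-1,t']$. Each covers exactly one marked slot, either $t$ or $t'$. In the *neutral* position, half of them cover each.
* *Fillers.* These are unit jobs whose window is one marked slot. We add enough of them that fillers and neutral connectors load each marked slot to $M$ minus the quota of its cell.
* *Long jobs.* Each district has $m-M$ jobs whose only placement is the whole district.

The *price* of a job is the number of marked slots in its earliest placement. Long jobs have weight $U$, and every other job has weight $\min\{U,\text{price}\}$. By (4.1), the weights lie in $\{1,\dots,W\}$. For fixed $m$ and $W$, the number of jobs and the horizon are polynomial in the size of the formula.

The wires, connectors and fillers of a cluster $C$ are its *service jobs*. A page-$q$ wire has price $R^{q-1}$, so the service jobs of $C$ have total price
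$$G\,\big(|C|M-\mathrm{cap}(C)\big). \tag{4.2}$$
The wide jobs have total price at most $hAn'$. Hence the total weight of all jobs is at most
$$mUn'+2MAn'\le3mUn'. \tag{4.3}$$

A placement of a wire is *proper* if it covers the core of one of the two ports of its link.

**Lemma 4.1.** *An improper placement of a page-$q$ wire covers at least $R^q$ marked slots, which is $R$ times its price.*

*Proof.* Let $p\ge10Q\gamma$ be the size of the wire, and suppose it covers fewer than $R^q\le\gamma$ marked slots. Then it contains no whole guard. So more than $p-\gamma$ of its slots lie in a single port or spacer. A spacer is too short, so they lie in a port.

Port lengths are multiples of $\gamma$, so this port has length at least $p$. Its length is also less than $11Q\gamma$, so the wire covers its core. Hence the port belongs to a page $q'\le q$.

Comparing lengths gives $q'=q$, and shows that the link of this port is at least as long as the link of the wire. The port lies in the window of the wire, and links on one page do not cross. So the two links coincide, and the placement is proper. ∎

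### 4.3. Analysis.

**Lemma 4.2.** *If the formula is satisfiable, all jobs can be scheduled.*

*Proof.* Place the wide jobs as in Lemma 3.2. Consider a page-$q$ link whose non-center cell is covered by $y$ wide jobs. Put $(h-y)G/R^{q-1}$ of its wires exactly on the port of that cell, and the rest on the port of the center.

Sum the load of wide jobs and wires over the marked slots of a cell. The sum is $hG$ for a non-center cell and $G\cdot\mathrm{load}(C)$ for the center of $C$. In both cases it is at most $G$ times the quota, and so at most $hG$.

Starting from the neutral position, the connectors can move up to $hG$ units of load in either direction between consecutive marked slots. So they can spread this load until no marked slot receives more than the quota. Without the long jobs, every marked slot then has load at most $M$. Every unmarked slot has load at most $h+hG+2hG\le M$. Adding the long jobs gives load at most $m$. ∎

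**Lemma 4.3.** *If the formula is $\delta$-unsatisfiable, every schedule misses weight more than $\varepsilon ZUn'$.*

*Proof.* Suppose not. Insert every missing job at its earliest placement, which lies within one district. Let $z_x$ count the inserted jobs of weight $U$ in district $x$. Then $\sum_xz_x\le\varepsilon Zn'$.

Let $P$ be the total price of the other inserted jobs, which equals their total weight. Such jobs exist only if $U\ge2$, and then $U\le2MA/m$. By (4.1) and $An'=G\Gamma$,
$$P\le ZG\Gamma/R.$$

Disregard the long jobs from now on. Since the schedule was feasible, a marked slot in district $x$ has load at most $M+z_x$, plus the number of inserted jobs of weight less than $U$ that cover it.

Let $F$ be the total price of the improperly placed wires. Sum the load bound over all marked slots, using (4.2) and Lemma 4.1:
$$MG\Gamma-G\sum_C\mathrm{cap}(C)+(R-1)F+G\sum_C\mathrm{load}(C)\ \le\ MG\Gamma+A\sum_xz_x+P.$$
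By Lemma 3.1(c), this gives $(R-1)F\le4ZG\Gamma$, so $F\le8ZG\Gamma/R$.

Now sum the load bound over the marked slots of one cluster $C$. Let $F_C$ be the price of its improper wires, and let $P_C$ be the part of $P$ that falls on its slots. By (4.2),
$$G\big(\mathrm{load}(C)-\mathrm{cap}(C)-z(C)\big)\le F_C+P_C.$$
Therefore the left side of (3.2) is at most
$$(F+P)/G\le9Z\Gamma/R<\varepsilon e^{-2s}Z\Gamma.$$
This contradicts Lemma 3.4. ∎

By (4.1) and (4.3), the missed fraction in Lemma 4.3 is at least $\varepsilon Z/(3m)=\Omega(\theta)$. This proves Theorem 1.1.

## 5. $(1-O(\theta))$-approximation for JIS.

We may assume that $m$ is large. As in [13], we solve the time-indexed LP. It has a variable $x_I\ge0$ for each placement $I$ of each job. The variables of a job sum to at most 1, and those covering a slot sum to at most $m$.

Let $x$ be an optimal solution and $\mathrm{LP}=\sum_Iw_Ix_I$ its value. We call the elements of its support *intervals*, and we call $x(S)=\sum_{I\in S}x_I$ the *mass* of $S$.

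Sort the intervals by starting time, denoted $\preceq$, and also by ending time, breaking ties arbitrarily. Let $A_I$ be the set of intervals $J\preceq I$ that cover the first slot of $I$. Then $x(A_I)\le m$. Moreover, $A_I$ is a prefix of the first order minus a prefix of the second order contained in it.

### 5.1. Rounding.

We use the following form of Bansal's sub-isotropic rounding.

**Theorem 5.1** (Bansal [3]). *Let $x'$ be a point of the unit cube. Suppose that a polynomial-time rule specifies, at each step, at most $3f/4$ linear forms, where $f$ is the current number of fractional coordinates. In expected polynomial time one can sample a martingale in the cube that starts at $x'$, whose steps preserve the specified forms and the integral coordinates, and which ends at an integral point $X^*$. For every set $S$ and every $u>0$,*
$$\Pr\big[|X^*(S)-x'(S)|\ge u\big]\le2\exp\big(-\Omega(u^2/(x'(S)+u))\big).$$

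Let $r=\lceil m/k\rceil$. The algorithm has three steps.

1. Each job makes $r$ independent draws. A draw is $I$ with probability $x_I$, and is empty with the remaining probability. Let $x'_I$ be the number of draws equal to $I$, divided by $r$.
2. If $k=m$, let $X=x'$. Otherwise run Theorem 5.1 for $\lceil\log_2(rmW)\rceil=O(k)$ *phases*, stopping early if the point becomes integral. Let $X$ be the point reached.
3. Among the intervals with $X_I=1$, output a maximum-weight subset with all loads at most $m$. This takes polynomial time, since interval matrices are totally unimodular.

A phase that starts with $f_0$ fractional coordinates works as follows. In each of the two orders, cut these coordinates into consecutive groups of 16, leaving at most 15 over. Preserve the sum of every group. Also preserve the sum of every job that currently has at least two fractional coordinates. The phase ends once at most $f_0/2$ coordinates are fractional.

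During a phase there are at most $f_0/8+f/2\le3f/4$ forms, as required. The sum of a job never exceeds 1, because a job with exactly one fractional coordinate has all its other coordinates equal to 0.

Write $\Delta(S)=X(S)-x(S)$. Let $\mathbf E_I$ denote expectation conditioned on the first draw of the job of $I$ being $I$.

**Lemma 5.2.** *The vector $X$ has the following properties.*

(a) *$\mathbf E X=x$, and the intervals with fractional $X_I$ have expected total weight at most $\mathrm{LP}/m$.*

(b) *$\mathbf E[X_I\,\phi(X)]\le r\,x_I\,\mathbf E_I[\phi(X)]$ for every function $\phi\ge0$.*

(c) *Under $\mathbf E_I$, for all $p\ge2$ and all sets $S$,*
$$\|\Delta(S)\|_p=O\big(\sqrt{p\,x(S)}+p\big),\qquad \|\Delta(A_I)\|_p=O\big(\sqrt{pk}+p\big).$$

*Proof.* Steps 1 and 2 preserve expectations. If $k=m$, then $X$ is integral. Otherwise, the support of $x'$ has expected size at most $r\cdot\mathrm{LP}$, since weights are at least 1. At most a $1/(rmW)$ fraction of it remains fractional, which gives (a).

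For (b), note that $X_I$ is at most the number of draws equal to $I$, and use the symmetry of the draws.

For (c), the conditioning shifts the mean of $x'(S)$ by at most 1. Bernstein's inequality then gives
$$\|x'(S)-x(S)\|_p=O\big(\sqrt{p\,x(S)/r}+p\big).$$
Given $x'$, Theorem 5.1 bounds the $p$-norm of $X^*(S)-x'(S)$ by $O(\sqrt{p\,x'(S)}+p)$. By Jensen's inequality, the same bound holds for the stopped martingale $X$. Together these give the first estimate.

A phase changes any prefix sum in either order by at most 16, so it changes the sum over $A_I$ by at most 32. By Azuma's inequality, $\|X(A_I)-x'(A_I)\|_p=O(\sqrt{pk})$. Since $x(A_I)/r\le k$, the second estimate follows. ∎

### 5.2. Discarding Intervals.

To analyze Step 3, we discard a fraction $\rho_I$ of each interval.

**Lemma 5.3.** *There are functions $\rho_I(X)\in[0,1]$ with $\mathbf E_I[\rho_I]=O(\theta/r)$ such that, for every outcome and every slot $t$,*
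$$\sum_{I\ni t}(1-\rho_I)X_I\le m+O(m\theta). \tag{5.1}$$

Assume the lemma. By Lemma 5.2(a) and (b), the vector $((1-\rho_I)X_I)_I$, restricted to the intervals with $X_I=1$, has expected weight at least $(1-O(\theta))\mathrm{LP}$. Scaling it by $1-O(\theta)$ brings all loads down to $m$. By total unimodularity, Step 3 obtains at least the weight of the scaled vector. This proves Theorem 1.2 for $T=\mathrm{poly}(n)$.

It remains to prove Lemma 5.3. A *rectangle* of a set $\Omega$ of intervals is the intersection of $\Omega$ with one segment of each order. We need the following chaining bound, proved in Appendix B.

**Lemma 5.4.** *Let $x(\Omega)\le\mu$, where $\mu\ge1$, and let $64\le p=O(\mu^{1/4})$. Under $\mathbf E_I$, with the maximum taken over rectangles of $\Omega$,*
$$\left\|\max_S\frac{|\Delta(S)|}{\mu^{1/4}(x(S)+1)^{1/4}}\right\|_p=O(\sqrt p).$$

*Proof of Lemma 5.3.* First suppose $k\le m^{3/4}$. Put $z=C\sqrt{k\ln m}=O(m\theta)$ for a large constant $C$. Let $\rho_I=1$ if $\Delta(A_I)>z$, and $\rho_I=0$ otherwise. Lemma 5.2(c) with $p=3\ln m\le3k$ gives $\mathbf E_I\rho_I\le m^{-3}$. If $I$ is the last kept interval covering $t$, the sum in (5.1) is at most $X(A_I)\le m+z$.

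Now suppose $k>m^{3/4}$. List the intervals covering $t$ by starting time. Let $P_t$ be the longest prefix of mass at most $m-k$, and let $Q_t$ be the rest. Then $x(Q_t)\le k+1$.

*Unsafe intervals.* Call $I$ *unsafe* if, for some $t$ with $I\in P_t$, the set $S=\{J\preceq I:J\ni t\}$ has $X(S)>m$. This set is a rectangle of $A_I$ with $\Delta(S)>k$. By Lemma 5.4 with $\mu=m$ and $p=64$, the probability of this under $\mathbf E_I$ is $O(m^{-16})$.

*Local deviation.* Let $\Lambda_I$ be the least nonnegative number such that, for every $t$ with $I\in Q_t$ and every run $S$ of consecutive elements of $Q_t$ ending at $I$,
$$\Delta(P_t)\le\Lambda_I\sqrt k,\qquad\Delta(S)\le\Lambda_Ik^{1/4}(x(S)+1)^{1/4}. \tag{5.2}$$
Put $p=64+3\ln r$. We claim that $\|\Lambda_I\|_p=O(\sqrt p)$ under $\mathbf E_I$.

Let $\Omega$ be the union of two subsets of $A_I$. The first is its longest prefix by ending time with mass at most $k$. The second is its longest suffix by starting time with mass at most $2k+1$.

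Suppose $I\in Q_t$. The set $E$ of intervals in $A_I$ that miss $t$ has mass less than $k$. Hence $E$ and all the runs $S$ are rectangles of $\Omega$. For the longest run $S$, we have $\Delta(P_t)=\Delta(A_I)-\Delta(E)-\Delta(S)$. The claim follows from Lemma 5.2(c) and from Lemma 5.4 with $\mu=4k$.

*Rates.* Choose $\lambda_0=O(\sqrt p)$ with $\lambda_0\ge2$ and $\lambda_0\ge e\|\Lambda_I\|_p$ for all $I$. Put $\lambda_j=2^j\lambda_0$. The *level* of $I$ is the least $j\ge0$ with $\Lambda_I\le\lambda_j$. Level 0 has rate $\varrho_0=0$, and level $j\ge1$ has rate $\varrho_j=\min\{1,\lambda_j^7/\sqrt k\}$.

Let $\rho_I$ be 1 if $I$ is unsafe, and the rate of its level otherwise. We have $\mathbf E_I[\Lambda_I^7;\Lambda_I>\lambda_0]\le\lambda_0^7e^{-p}=O(r^{-2})$. Therefore
$$\mathbf E_I\rho_I=O\big(r^{-2}k^{-1/2}+m^{-16}\big)=O(\theta/r).$$

*Loads.* Fix $t$. If $Q_t$ is empty or all its levels have rate 1, only $P_t$ contributes to (5.1). Considering its last interval that is not unsafe shows that the sum is at most $m$.

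Otherwise, cut $Q_t$ after its last interval of minimum level, and repeat on the remainder. This splits $Q_t$ into runs. Each run ends at an interval of minimum level within the run, and these levels strictly increase. Let $\varrho^*<1$ be the rate of the first run.

A run $S$ of level 0 contributes at most $x(S)+2\lambda_0\sqrt k$. A run of rate 1 contributes nothing. For any other run, of level $j$, Young's inequality gives
$$\lambda_jk^{1/4}(x(S)+1)^{1/4}\le\tfrac14\varrho_j(x(S)+1)+\sqrt k/\lambda_j.$$
By (5.2), such a run contributes at most $(1-\varrho_j/2)x(S)+\varrho_j+\sqrt k/\lambda_j$. The last two terms form geometric series over the runs.

Also by (5.2), $\Delta(P_t)\le\lambda_0\sqrt k+\varrho^*k/2$. So the sum in (5.1) is at most
$$x(P_t)+\frac{\varrho^*k}{2}+\Big(1-\frac{\varrho^*}2\Big)\big(m-x(P_t)\big)+O(\lambda_0\sqrt k).$$
Since $m-x(P_t)\ge k$, this is at most $m+O(\lambda_0\sqrt k)=m+O(m\theta)$. ∎

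## 6. Handling Large $T$.

Section 5 needs only an LP solution of polynomial support and value at least $1-O(1/m)$ times the LP optimum. We may assume $m\le n$.

For a target value $v$, let $\mathcal P$ be the set of $x\ge0$ that satisfy the job constraints and have value at least $v$. All loads over $\mathcal P$ lie in $[0,n]$. If $v$ is feasible for the LP, the multiplicative weights method [2] finds a point of $\mathcal P$ with loads at most $m+1$ in $O(n^2\log T)$ iterations. Each iteration minimizes a weighted sum of the loads over $\mathcal P$.

To minimize, find a cheapest placement for each job and solve a fractional knapsack problem. The solution uses at most $n$ intervals. Hence the slot weights remain piecewise constant, with polynomially many pieces. Some cheapest placement of a job starts or ends at a breakpoint or at an end of its window, so it can be found in polynomial time.

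Binary search on $v$ and scaling by $m/(m+1)$ give the required solution. This completes the proof of Theorem 1.2.

## Appendix A. Proof of Lemma 3.3.

Consider an internal node of the tree. Its job covers $B/2-1$ children, which we call *positive*, and avoids $B/2-1$ children, which we call *negative*. The other two children are *neutral*. The job covers a prefix of one and a suffix of the other, in fractions that sum to 1.

Let $\beta=1.6Z/h\le0.4$. Define a law $\nu$ on points of the region by descending from the root. At each node, choose each positive, negative and neutral child with probability $(1+\beta)/B$, $(1-\beta)/B$ and $1/B$, respectively. In the final cell, choose a uniform point.

*Means.* Conditioned on reaching a node, the probability of any prefix of that node differs from its relative length by at most $\beta$. This follows by induction. The choice of a child contributes an error of at most $\beta/2$, and the one partially included child contributes at most $(2/B)\beta$. The same holds for suffixes.

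Hence the job of the node covers the random point with conditional probability at least
$$\Big(\frac B2-1\Big)\frac{1+\beta}B+\frac{1-2\beta}B=\frac12+0.485\beta.$$

Let $v_j$ be the node reached at depth $j$, and let $\chi_j$ indicate that its job covers the whole final cell. For $i\ge j$, say that this job *splits* $v_i$ if it has an endpoint in the interior of $v_i$. Given $v_j$, this has probability at most $2(2/B)^{i-j}$. Therefore, for every outcome,
$$\sum_{j<h}\mathbf E_\nu[\chi_j\mid v_j]\ \ge\ h/2+0.485\beta h-1=h/2+0.776Z-1.$$

*Variance.* Let $S=\sum_j(\chi_j-\mathbf E_\nu[\chi_j\mid v_j])$, and reveal the descent one step at a time. The step from $v_i$ to $v_{i+1}$ changes the conditional expectation of $S$ by at most the number of jobs of $v_0,\dots,v_i$ that split $v_i$. This number has $L_2$ norm at most $\sum_{t\ge0}\sqrt{2\cdot100^{-t}}<2$.

Martingale differences are orthogonal, so $\mathbf E_\nu S^2\le4h$. By Chebyshev's inequality and (3.1), with probability at least $3/4$,
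$$\sum_j\chi_j\ge h/2+0.776Z-1-4\sqrt h\ge h/2+0.75Z.$$

*Change of measure.* The logarithm of the density of $\nu$ with respect to the uniform law is a sum of $h$ independent terms. Each has absolute value at most $2\beta$ and mean at most
$$\tfrac12\big((1+\beta)\ln(1+\beta)+(1-\beta)\ln(1-\beta)\big)\le0.7\beta^2.$$
Since $\beta^2h=2.56s$, the sum has mean at most $1.8s$ and variance at most $11s$. By Chebyshev's inequality, it is at most $1.9s$ with probability at least $3/4$.

Both events hold on a set of cells of $\nu$-measure at least $1/2$. This set has uniform measure at least $\frac12e^{-1.9s}$. ∎

## Appendix B. Proof of Lemma 5.4.

Let $i^*=\lceil\log_2\mu\rceil$. For $0\le i\le i^*$, cut each order of $\Omega$ where the cumulative mass passes a multiple of $\mu2^{-i}$. This gives nested partitions into at most $2^i$ *slabs*, each of mass at most $\mu2^{-i}+1\le3\mu2^{-i}$.

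For a rectangle $S$, obtain $S_i$ by shrinking its two segments to unions of whole level-$i$ slabs. Then $S_0\subseteq S_1\subseteq\cdots\subseteq S$, and $S\setminus S_i$ lies in four level-$i$ slabs.

Let $\mathcal F_i$ consist of all sets of the form $S_i$ or $S_i\setminus S_{i-1}$ with mass at most $24\mu2^{-i}$. It has $O(2^{8i})$ members. It includes all level-$i$ slabs and all differences $S_i\setminus S_{i-1}$.

Put $\Delta_i=\max_{S'\in\mathcal F_i}|\Delta(S')|$ and $\Xi=\sum_i2^{i/4}\Delta_i$. By Lemma 5.2(c) and $p\ge64$,
$$\|\Xi\|_p\le\sum_{i\le i^*}2^{i/4}\,O(2^{i/8})\Big(\sqrt{p\mu2^{-i}}+p\Big)=O\big(\sqrt{p\mu}+p\mu^{3/8}\big)=O(\sqrt{p\mu}).$$

Given $S$, let $i_0\le i^*$ be the largest index with $x(S)\le\mu2^{-i_0}$. Then $\mu2^{-i_0}\le2(x(S)+1)$. Decompose $S$ into $S_{i_0}$, the later differences, and $S\setminus S_{i^*}$. Since $X\ge0$, the last part has deviation at most $4\Delta_{i^*}+O(1)$ in absolute value. Thus
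$$|\Delta(S)|\le\sum_{i\ge i_0}\Delta_i+4\Delta_{i^*}+O(1)=O\Big(\Big(\frac{x(S)+1}{\mu}\Big)^{1/4}\Xi+1\Big).$$
Dividing by $\mu^{1/4}(x(S)+1)^{1/4}$ and taking $p$-norms proves the lemma. ∎
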